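\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\lb}{\bar\lambda}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathrm e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Occupation measures and positions under stationary strategies\\
in stochastic games with countably many states}
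\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of stationary strategy profiles in a discounted stochastic game induces stochastic matrices $Q_\la$, indexed by the discount rate. Jaffuel and Oliu-Barton described the limit law of the state around stage $t/\la$, for finitely many states and transition probabilities that behave like powers of $\la$. We allow countably many states and arbitrary matrices. We prove that this law, averaged over a short window of stages, converges to a probability for every $t>0$ and every initial state if and only if the discounted occupation measure converges to a probability for every initial state. We identify all possible limits. We also bound the error on the law in terms of the error on the occupation measures. The bound depends on the limit masses of the states but not on their number, and the square root appearing in it is optimal.
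\end{abstract}

\section{Introduction}
Let $\Om$ be a set of states and $Q$ a stochastic matrix on it. When $\Om$ is finite, the Abel means $\sum_{m\ge0}\la(1-\la)^mQ^m$ converge as $\la\to0$, and the powers $Q^m$, averaged over a period, have the same limit. This paper is about the relation between means and powers when $\Om$ is finite or countable and the matrix depends on $\la$. The two objects to be compared are then
\[
\Pi_\la:=\sum_{m\ge0}\la(1-\la)^mQ_\la^m
\qquad\text{and}\qquad Q_\la^{\lfloor t/\la\rfloor},\quad t>0.
\]
The rows of $\Pi_\la$ are the \emph{discounted occupation measures}, and they solve a linear system. The powers say where the chain is at a given time. The first object can be a poor guide to the second.

\begin{example}\label{rot}
Consider a cycle of $L=\lfloor\la^{-2/3}\rfloor$ states, on which the chain stays put or moves one step forward with equal probabilities. For $0\le k<L$, $\Pi_\la(0,k)$ is proportional to $(\frac{1-\la}{1+\la})^k$. Since $\la L\to0$, the occupation measure is asymptotically uniform in total variation. The law at stage $\lfloor t/\la\rfloor$, however, is concentrated on an arc of length of order $\la^{-1/2}=o(L)$. It is asymptotically singular with respect to the uniform law.
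\end{example}

In this example the mass of each state vanishes. We show that such behaviour is impossible under the following condition.

\medskip
\noindent\textbf{Assumption A:} There is a stochastic matrix $\Pi$ such that $\lim_{\la\to0}\Pi_\la(\om,\om')=\Pi(\om,\om')$ for all $\om,\om'\in\Om$.
\medskip

Nothing is required of the individual entries of $Q_\la$, and the chains need not be irreducible, recurrent or reversible.

\subsection{Stochastic games and perturbed chains}
In a stochastic game \cite{Sh}, the current state and the actions of the players determine a stage payoff and the law of the next state. Suppose that for each discount rate $\la$ the players use a stationary profile, optimal or not. This gives a transition matrix $Q_\la$ and a vector of expected stage payoffs $g_\la\in[0,1]^\Om$. The discounted payoff is $\Pi_\la g_\la$. By Schur's theorem on weak convergence in $\ell^1$, Assumption A holds exactly when $\Pi_\la g$ converges pointwise for every $g\in[0,1]^\Om$.

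With finitely many states and actions, optimal strategies can be chosen as Puiseux series in $\la$ \cite{BK}. This led Jaffuel and Oliu-Barton \cite{JOB} to the hypothesis
\begin{equation}\label{power}
\Om\text{ is finite and }Q_\la(\om,\om')\sim c_{\om,\om'}\la^{e_{\om,\om'}}\text{ for all }\om,\om'.
\end{equation}
Their main result, Theorem 3.1, states that the powers $Q_\la^{\lfloor t/\la\rfloor}$, averaged over a few consecutive stages, then converge to
\begin{equation}\label{old}
P_t=\mu\,\e^{At}M .
\end{equation}
Here $A$ generates a Markov process on a collection of subsets of $\Om$, $\mu$ is its initial law, and $M$ distributes the mass inside each subset. The three matrices come from a recursive aggregation of states. A related description is used in \cite{OBZ} to prove the constant payoff property. Outside finite games, power laws cannot be taken for granted: with compact action sets even the discounted values may oscillate \cite{Vi}.

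The same question is studied in the theory of metastability. For finite chains in continuous time, Bertini, Gabrielli and Landim \cite[Theorem 3.1]{BGL}, following \cite{LX,FK}, obtain the limits of the transition probabilities at all time scales. They assume that products of jump rates are pairwise comparable. Landim, Marcondes and Seo \cite[Theorem 2.3]{LMS} characterize metastability by a condition on resolvents, and Kim and Lee \cite{KL} treat countably many wells. These two works are the closest to ours in spirit. They concern the label of the current well, after the time spent outside the wells has been deleted. The law of the state itself at a fixed time is obtained in \cite[Proposition 2.2]{LLM}, under additional conditions on mixing and on the stationary measure. The works \cite{LMS,KL,LLM} allow wells whose mass spreads over more and more states. We do not, and Example \ref{rot} shows that our conclusion can fail in that setting.

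\subsection{Main results}
Theorem \ref{main} states that, on any finite or countable state space, Assumption A is \emph{necessary and sufficient} for the existence of the limit $P_t$ for all $t>0$, in the sense of Section \ref{pos}. The limit has the form
\[
P_t=\mu_tM,\qquad \mu_{t+s}=\mu_tp_s,
\]
where $(p_s)$ is a Markov semigroup on a collection $\R$ of disjoint subsets of $\Om$. Every limit of the form described in the theorem occurs. When $\R$ is finite we recover \eqref{old}, with closed formulas for $\mu$, $A$ and $M$ in terms of $\Pi$. When $\R$ is infinite, \eqref{old} can fail (Example \ref{entr}).

Theorem \ref{rate} is a quantitative version. Put $\ep=\la+\sup_\om\|\Pi_\la(\om,\cdot)-\Pi(\om,\cdot)\|_1$ and average over $\lfloor\la^{-1/2}\rfloor$ stages. From an initial state with $\Pi(\om,\om)\ge a>0$, the error at time $t$ is at most
\[
C\,(t+1/t)\,a^{-6}\sqrt\ep ,
\]
where $C$ is an absolute constant. Other initial states are covered at the cost of one more term. The square root cannot be replaced by a higher power (Example \ref{sharp}).

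For a fixed finite $\Om$, the qualitative equivalence could also be approached by applying the multi-scale results above along subsequences. The substance of the paper lies in the infinite case, where a recursive aggregation need not terminate, and in the bound free of $|\Om|$.

The results can also be read as a Trotter--Kato theorem. In general, convergence of resolvents gives convergence of semigroups only on the closure of the range of the limit resolvent. To go beyond that subspace one uses extra structure, such as uniform holomorphy; see \cite{Bo}. Corollary \ref{cont} shows that none is needed for Markov semigroups on a countable set.

\subsection{Notation}
From now on $\Om$ is finite or countable, and $\Delta(\Om)$ is the set of probabilities on it. The family $(Q_\la)$ is indexed by any subset of $(0,1/2]$ that accumulates at $0$. Measures are row vectors, $\de_\om$ is a Dirac mass, and $\|\cdot\|$ is the $\ell^1$ norm. The norm of a matrix is the supremum of the norms of its rows. We write $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$.

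If stochastic matrices converge entrywise to a stochastic matrix, then each row converges in norm, by Scheff\'e's lemma. We call this \emph{rowwise} convergence; it is preserved by products. A \emph{standard semigroup} is a family of stochastic matrices $(p_t)_{t>0}$ with $p_{t+s}=p_tp_s$ and $p_t\to\Id$ rowwise as $t\to0$. Its rows are norm continuous in $t$.

When $\la$ is fixed we write $Q$ for $Q_\la$, and $(X_m)_{m\ge0}$ for the corresponding chain. Set
\[
S_N:=\frac1N\sum_{r=0}^{N-1}Q^r,\qquad \varphi(m):=1-(1-\la)^m,\qquad \lb:=\frac{\la}{1-\la},
\]
with $\varphi(\infty)=1$. We will use the relations
\begin{equation}\label{basic}
(Q-\Id)S_N=\frac{Q^N-\Id}{N},\qquad (Q-\Id)\Pi_\la=\lb(\Pi_\la-\Id),\qquad \Pi_\la(\om,y)\le\Pi_\la(y,y).
\end{equation}
The last one follows by stopping the chain at its first visit to $y$. The first two imply
\begin{equation}\label{shift}
\|S_N-S_dS_N\|\le 2d/N,\qquad \|\Pi_\la-\Pi_\la S_N\|\le4\la N .
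\end{equation}

We need one auxiliary lemma, a uniform form of the Erd\H os--Feller--Pollard theorem \cite{EFP}. A crude bound is enough for our purposes. The proof combines two familiar devices: a lower bound on a generating function, as in quantitative renewal theory \cite{Ba}, and Bernstein's dyadic argument for absolutely convergent Fourier series.

\begin{lemma}\label{ren}
Let $\tau$ be a random variable in $\{1,2,\dots\}$ with $K:=\EE\tau<\infty$ and $\PP(\tau=1)\ge\eta>0$. Then $T(z):=\sum_{k\ge0}\PP(\tau>k)z^k$ has no zero in $|z|<1$, and the Taylor coefficients of $W:=1/T$ satisfy $\sum_{m\ge0}|w_m|\lesssim K^3/\eta^2$.
\end{lemma}

\begin{proof}
Let $\Phi(z):=(1-z)T(z)=1-\EE z^\tau$ and $z=\rho\e^{i\theta}$ with $\rho<1$. Then $|\Phi(z)|\ge1-\rho>0$. We first prove
\begin{equation}\label{low}
|T(z)|\gtrsim\eta/K\qquad(1/2\le\rho<1).
\end{equation}
By symmetry let $0\le\theta\le\pi$, and note that $|1-z|\le1-\rho+\theta$. If $\theta\le2(1-\rho)$, then $|T(z)|\ge1/3$. Suppose that $\theta>2(1-\rho)$. Then $|1-z|\le2\theta$, so it suffices to show that $|\Phi(z)|\gtrsim\eta\theta/K$.

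If $\theta\ge1/(2K)$, then $\Re\Phi(z)\ge\eta(1-\rho\cos\theta)\gtrsim\eta\theta^2\gtrsim\eta\theta/K$.

If $\theta<1/(2K)$, then $\PP(\tau>1/\theta)\le K\theta<1/2$. For $1\le k\le1/\theta$ we have $\rho^k\ge1/2$ and $\sin k\theta\ge\theta/2$. Hence $\EE[\Im z^\tau;\,\tau\le1/\theta]\ge\theta/8$. Also $(\Im z^k)^2\le2(1-\Re z^k)$ for all $k$. The Cauchy--Schwarz inequality gives
\[
\theta/8\le|\EE\Im z^\tau|+\EE\big[|\Im z^\tau|;\,\tau>1/\theta\big]\le|\Phi(z)|+\sqrt{2K\theta|\Phi(z)|}.
\]
Thus $|\Phi(z)|\ge\theta/(512K)$, and \eqref{low} follows.

For $\ell\in\{2,4,8,\dots\}$, let $|f|_\ell$ be the quadratic mean of $f$ on the circle of radius $1-1/\ell$. By Cauchy--Schwarz, Parseval's identity, and \eqref{low} applied to $W'=-T'/T^2$,
\[
\sum_{\ell/2\le m<\ell}|w_m|\lesssim\ell^{-1/2}|W'|_\ell\lesssim(K/\eta)^2\,\ell^{-1/2}|T'|_\ell .
\]
Since $T'(z)=\EE\sum_{1\le k<\tau}kz^{k-1}$, Minkowski's inequality yields
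\[
|T'|_\ell\le\EE\Big[\Big(\sum_{1\le k<\tau}k^2(1-1/\ell)^{2k-2}\Big)^{1/2}\Big]\lesssim\EE\big[\min(\tau,\ell)^{3/2}\big].
\]
Finally, $\sum_\ell\ell^{-1/2}\min(\tau,\ell)^{3/2}\lesssim\tau$ and $w_0=1$. Summing over $\ell$ proves the lemma.
\end{proof}

\subsection{The position at time $t$}\label{pos}
As in \cite{JOB}, periodicity is removed by averaging over consecutive stages. These stages must carry a vanishing fraction of the total weight of the game.

\begin{definition}
A family of positive integers $(N_\la)$ is an \emph{admissible window} in each of the following cases:
\begin{itemize}
\item[(W1)] $N_\la\to\infty$, however slowly, and $\la N_\la\to0$;
\item[(W2)] $\Om$ is finite and $N_\la=\operatorname{lcm}(1,\dots,|\Om|)$;
\item[(W3)] $N_\la=1$, and $\liminf_{\la\to0}Q_\la(\om,\om)>0$ for each $\om$.
\end{itemize}
\end{definition}

\begin{definition}
Given an admissible window, put $P^\la_t:=S_{N_\la}Q_\la^{\lfloor t/\la\rfloor}$. The \emph{position at time $t$} exists if $P^\la_t$ converges entrywise, as $\la\to0$, to a stochastic matrix $P_t$.
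\end{definition}

\section{Estimates in two special cases}
In this section $Q$ and $\la$ are fixed, and the chain starts from a state $y$ such that $\Pi_\la(y,y)\ge a>0$. We bound the speed at which its law moves. Let $\tau:=\inf\{m\ge1\mid X_m=y\}$, which may be infinite, and put
\[
r_k:=\PP_y(\tau>k),\qquad u_m:=Q^m(y,y),\qquad w_m:=u_m-u_{m-1}\quad(u_{-1}:=0).
\]
The renewal equation reads $\sum_m w_mz^m=1/\sum_kr_kz^k$ for $|z|<1$. Let $\zeta$ be independent of the chain, with $\PP(\zeta>k)=(1-\la)^k$ for $k\ge0$, and let $\tilde\tau:=\min(\tau,\zeta)$. Then $\PP_y(\tilde\tau>k)=(1-\la)^kr_k$. Taking $z=1-\la$ gives
\begin{equation}\label{kac}
\EE_y\tilde\tau=\sum_{k\ge0}(1-\la)^kr_k=\frac1{\Pi_\la(y,y)}\le\frac1a .
\end{equation}

\subsection{Lazy case}
\begin{proposition}\label{lazy}
For any $\la\in(0,1)$, if $Q(y,y)\ge\eta>0$, then
\[
\sum_{m\ge0}(1-\la)^{m+1}\|\de_yQ^m(Q-\Id)\|\lesssim\eta^{-2}a^{-4}.
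\]
\end{proposition}

\begin{proof}
Let $\nu_k:=\PP_y(X_k=\cdot\,,\ \tau>k)$, so that $\|\nu_k\|=r_k$. Splitting at the last visit to $y$ gives $\de_yQ^m=\sum_{k=0}^mu_{m-k}\nu_k$. Hence $\de_yQ^m-\de_yQ^{m-1}=\sum_{k=0}^mw_{m-k}\nu_k$ for $m\ge1$. The sum in the statement is therefore at most
\[
\Big(\sum_{k\ge0}(1-\la)^kr_k\Big)\Big(\sum_{m\ge0}(1-\la)^m|w_m|\Big).
\]
The first factor is at most $1/a$. The numbers $(1-\la)^mw_m$ are the coefficients that Lemma \ref{ren} associates with $\tilde\tau$, and $\PP_y(\tilde\tau=1)\ge\eta$. By \eqref{kac}, the second factor is $\lesssim\eta^{-2}a^{-3}$.
\end{proof}

\subsection{Periodic case}
The state $y$ need not be lazy for $Q$, but it is lazy for a small power of $Q$.

\begin{lemma}\label{short}
If $\la\le a/8$, there is an integer $1\le d\le2/a$ such that $Q^d(y,y)\ge a/8$.
\end{lemma}

\begin{proof}
By \eqref{kac}, $\PP_y(\tilde\tau\le2/a)\ge1/2$. Since $\PP(\zeta\le2/a)\le2\la/a\le1/4$, we get $\PP_y(\tau\le2/a)\ge1/4$. So $\PP_y(\tau=d)\ge a/8$ for some $d\le2/a$.
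\end{proof}

\begin{proposition}\label{per}
Let $\la\le1/2$, $1\le d\le1/\la$ and $Q^d(y,y)\ge\eta>0$. Put $D_m:=\|\de_yS_dQ^m(Q-\Id)\|$. Then $D_m$ is nonincreasing and, for all $m,k\ge0$ and $N\ge1$:
\begin{itemize}
\item[(i)] $D_m\lesssim\dfrac{\la}{\eta^2a^4\varphi(m+1)}$ and $\displaystyle\sum_{j<m}D_j\lesssim\frac{1+\la m}{\eta^2a^4}$;
\item[(ii)] $\|\de_yS_NQ^m(Q^k-\Id)\|\le kD_m+\dfrac{4d}N\ind_{\{d\nmid N\}}$.
\end{itemize}
\end{proposition}

\begin{proof}
Monotonicity holds because $Q$ is a contraction.

(i) Let $\la':=\varphi(d)$, and let $\Pi'$ be the $\la'$-discounted occupation matrix of $Q^d$. Then
\[
\Pi_\la=\Big(\frac\la{\la'}\sum_{r<d}(1-\la)^rQ^r\Big)\Pi',
\]
and the first factor is stochastic. Each column of $\Pi'$ is largest on the diagonal, so $\Pi'(y,y)\ge a$. Apply Proposition \ref{lazy} to $Q^d$ and $\la'$. Since $Q^d-\Id=dS_d(Q-\Id)$, we obtain
\[
\sum_{m\ge0}(1-\la)^{m+d}D_m\le\sum_{j\ge0}(1-\la)^{(j+1)d}\,d\,D_{jd}\lesssim\eta^{-2}a^{-4}.
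\]
As $(1-\la)^d\ge1/4$, monotonicity gives the first bound. For the second, the terms with $j\le1/\la$ are controlled by the last display, and the other terms by the first bound.

(ii) We have $\|\de_yS_dQ^m(Q^k-\Id)\|\le kD_m$. If $d$ divides $N$, then $S_N$ is the product of $S_d$ and an average of powers of $Q$, so the same bound holds for $S_N$. Otherwise, replace $S_N$ by $S_dS_N$ and use \eqref{shift}.
\end{proof}

\section{The general case}
We can now state our main result. Under Assumption A, set $H:=\{y\in\Om\mid\Pi(y,y)>0\}$.

\begin{theorem}\label{main}
Let $(Q_\la)$ be any family of stochastic matrices on a finite or countable set $\Om$, and fix an admissible window. The position $P_t$ exists for all $t>0$ if and only if Assumption A holds. In that case:
\begin{itemize}
\item[(i)] Each row of $P^\la_t$ converges in norm, uniformly for $t$ in compact subsets of $(0,\infty)$. The limit depends only on $\Pi$, and $\Pi=\int_0^\infty\e^{-t}P_t\,dt$.
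\item[(ii)] There are a collection $\R$ of disjoint subsets of $\Om$, probabilities $M(R,\cdot)$ with support $R$ for $R\in\R$, a standard semigroup $(p_t)$ on $\R$, and maps $\mu_t:\Om\to\Delta(\R)$, such that for all $s,t>0$
\begin{equation}\label{form}
P_t=\mu_tM,\qquad\mu_{t+s}=\mu_tp_s,\qquad\mu_t(y,\cdot)=p_t(R,\cdot)\quad(y\in R\in\R).
\end{equation}
The elements of $\R$ are the classes of the relation $\Pi(y,\cdot)=\Pi(y',\cdot)$ on $H$. For $y\in R$, $M(R,\cdot)$ is $\Pi(y,\cdot)$ conditioned on $R$.
\item[(iii)] If $\R$ is finite, then $P_t=\mu\e^{At}M$, where $\mu:\Om\to\Delta(\R)$ and $A$ is a Markov generator on $\R$. With $J(\om,R):=\ind_{\{\om\in R\}}$, they are given by
\[
A=\Id-(M\Pi J)^{-1},\qquad\mu=\Pi J(\Id-A).
\]
\end{itemize}
Conversely, every $(P_t)_{t>0}$ of the form \eqref{form} is the position of some family $(Q_\la)$.
\end{theorem}

For the rate of convergence, let $a\in(0,1]$ and define
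\[
H_a:=\{y\mid\Pi(y,y)\ge a\},\qquad
\kappa_a(\om):=\Pi(\om,H_a^c)\ind_{\{\om\notin H_a\}},\qquad
\ep_\la:=\la+\|\Pi_\la-\Pi\|.
\]

\begin{theorem}\label{rate}
There is an absolute constant $C$ such that, under Assumption A, for all $\la$, $t>0$, $N\ge1$, $a\in(0,1]$ and $\om\in\Om$,
\[
\big\|\de_\om S_NQ_\la^{\lfloor t/\la\rfloor}-\de_\om P_t\big\|
\le C\Big(t+\frac1t\Big)a^{-6}\Big(\sqrt{\ep_\la+\kappa_a(\om)}+\la N+\frac1N\Big).
\]
The statement becomes false if the square root is replaced by any higher power.
\end{theorem}

This gives a rate when $\Pi_\la\to\Pi$ uniformly in the initial state, which is automatic for finite $\Om$. In that case one may also take $a=\min_{y\in H}\Pi(y,y)$, so that $\kappa_a=0$. Example \ref{rot} shows that some dependence on $a$ is needed. We do not claim that the power $6$ is optimal.

Before the proofs, we record two consequences of Theorem \ref{main}.

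\begin{corollary}
Consider stationary profiles in a stochastic game with finite or countable state space. Suppose that Assumption A holds and that $g_\la\to g$ pointwise in $[0,1]^\Om$. Then, from each initial state and for each $t>0$, the expected stage payoff averaged over an admissible window starting at stage $\lfloor t/\la\rfloor$ converges to $\mu_tMg$.
\end{corollary}

\begin{proof}
This payoff is $P^\la_tg_\la$. Use rowwise convergence and dominated convergence.
\end{proof}

\begin{corollary}\label{cont}
Let $(T^n_t)_{t>0}$, $n\ge1$, be standard semigroups on $\Om$. The matrices $\int_0^\infty\e^{-t}T^n_t\,dt$ converge rowwise if and only if $T^n_t$ converges rowwise for every $t>0$. The limit then has the form \eqref{form}.
\end{corollary}

\begin{proof}
Enumerate $\Om$. Choose $\la_n$ strictly decreasing to $0$ such that $\|\de_\om T^n_s-\de_\om\|\le1/n$ for all $s\le\la_n$ and for the first $n$ states $\om$. The family $Q_{\la_n}:=T^n_{\la_n}$ satisfies (W3). For these states, $\sup_t\|\de_\om P^{\la_n}_t-\de_\om T^n_t\|\le1/n$. It follows that $\de_\om\Pi_{\la_n}-\int_0^\infty\e^{-t}\de_\om T^n_t\,dt\to0$ for each $\om$. Apply Theorem \ref{main}.
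\end{proof}

\subsection{Arbitrary initial states}
We extend Proposition \ref{per} by waiting until the chain reaches a state to which it applies. A similar stopping argument appears in \cite[Lemma 3.4]{LLM}.

Fix $\la$, $t>0$ and $F\subset\Om$. Let $\sigma:=\inf\{j\ge0\mid X_j\in F\}$, $m:=\lfloor t/\la\rfloor$ and $m':=\lfloor m/2\rfloor$. The stages before $\sigma$ are spent outside $F$, so
\begin{equation}\label{hit}
\EE_\om\varphi(\sigma)\le\chi(\om):=\Pi_\la(\om,F^c)\ind_{\{\om\notin F\}}.
\end{equation}
Since $\varphi$ is subadditive, $2\varphi(m'+1)\ge\varphi(m+1)\ge1-\e^{-t}$. Together with Markov's inequality, this gives
\begin{equation}\label{tail}
\frac1{\varphi(m'+1)}\le2\Big(1+\frac1t\Big),\qquad
\PP_\om(\sigma>m')\le2\Big(1+\frac1t\Big)\chi(\om).
\end{equation}

\begin{proposition}\label{any}
Suppose that each $y\in F$ satisfies $\Pi_\la(y,y)\ge a>0$ and $Q^{d_y}(y,y)\ge\eta>0$ for some $1\le d_y\le1/\la$. Let $N\ge1$ and $\beta:=\sup_{y\in F}(d_y/N)\ind_{\{d_y\nmid N\}}$, with $\beta:=0$ if $F$ is empty. Then, for all $\om\in\Om$ and $k\ge0$,
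\[
\|\de_\om S_NQ^m(Q^k-\Id)\|\lesssim\Big(1+\frac1t\Big)\Big(\frac{\la k}{\eta^2a^4}+\chi(\om)\Big)+\beta .
\]
\end{proposition}

\begin{proof}
By the strong Markov property,
\begin{equation}\label{smp}
\de_\om Q^m=\EE_\om\big[\de_{X_\sigma}Q^{m-\sigma};\ \sigma\le m'\big]+\xi,
\qquad\|\xi\|=\PP_\om(\sigma>m').
\end{equation}
Multiply by $S_N(Q^k-\Id)$. On $\{\sigma\le m'\}$ we have $m-\sigma\ge m'$. Apply Proposition \ref{per} inside the expectation, and conclude with \eqref{tail}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
For $k\ge0$, the negative binomial expansion of $\Pi_\la^{k+1}$ gives
\[
\Pi_\la^{k+1}S_{N_\la}=\int_0^\infty\la^k\binom{\lfloor t/\la\rfloor+k}{k}(1-\la)^{\lfloor t/\la\rfloor}P^\la_t\,dt .
\]
The scalar kernel is a probability density. It converges pointwise, hence in $L^1$, to $t^k\e^{-t}/k!$. Since $\la N_\la\to0$, \eqref{shift} yields
\begin{equation}\label{gam}
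\Big\|\Pi_\la^{k+1}-\int_0^\infty\frac{t^k\e^{-t}}{k!}P^\la_t\,dt\Big\|\longrightarrow0 .
\end{equation}
If the position exists for all $t$, the case $k=0$ and dominated convergence give Assumption A, with $\Pi=\int_0^\infty\e^{-t}P_t\,dt$.

From now on, suppose that Assumption A holds. By \eqref{basic}, $\Pi(\om,y)\le\Pi(y,y)$, so every row of $\Pi$ is carried by $H$.

\begin{claim}\label{weak}
For each $\om$ and each $\psi\in L^1(0,\infty)$, $\int_0^\infty\psi(t)\de_\om P^\la_t\,dt$ converges in norm. The limit is determined by $\psi$ and the vectors $\de_\om\Pi^{k+1}$, $k\ge0$.
\end{claim}

\begin{proof}
For $\psi(t)=t^k\e^{-t}/k!$, the limit is $\de_\om\Pi^{k+1}$ by \eqref{gam}. These functions span a dense subspace of $L^1$. Indeed, if a bounded function is orthogonal to all of them, its Laplace transform vanishes at $1$ with all its derivatives, so the function is zero. The claim follows because $\|\de_\om P^\la_t\|=1$.
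\end{proof}

\begin{claim}\label{equi}
For each $\om$ and each $t_0>0$,
\[
\lim_{h\to0}\ \limsup_{\la\to0}\ \sup_{t\ge t_0,\ 0\le s\le h}\|\de_\om P^\la_{t+s}-\de_\om P^\la_t\|=0 .
\]
\end{claim}

\begin{proof}
Fix $\gamma\in(0,1)$ and a finite set $F\subset H$ with $\Pi(\om,F^c)<\gamma$. Put $a:=\frac12\min_{y\in F}\Pi(y,y)$. For small $\la$ we have $\Pi_\la(y,y)\ge a$ on $F$ and $\chi(\om)\le\gamma$. We check that Proposition \ref{any} applies with $\eta$ independent of $\la$ and with $\beta\to0$.

Under (W1), take $d_y$ from Lemma \ref{short}. Under (W3), take $d_y=1$. Under (W2), Lemma \ref{short} provides a closed path from $y$ of probability at least $\eta:=a|\Om|^{-2/a}/8$. Stop this path at its first return to $y$ and erase its inner loops. The result is a cycle through $y$, of length $d_y\le|\Om|$ and probability at least $\eta$. Then $d_y$ divides $N_\la$, so $\beta=0$.

Now take $k=\lfloor(t+s)/\la\rfloor-\lfloor t/\la\rfloor$, so that $\la k\le h+\la$. The upper limit in $\la$ is $\lesssim(1+1/t_0)(h\eta^{-2}a^{-4}+\gamma)$. Let $h\to0$, and then $\gamma\to0$.
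\end{proof}

Apply Claim \ref{weak} to $\psi=h^{-1}\ind_{[t,t+h]}$ and let $h\to0$. By Claim \ref{equi}, $\de_\om P^\la_t$ is Cauchy in $\ell^1$ as $\la\to0$. Its limit $\de_\om P_t$ is a probability, determined by the vectors $\de_\om\Pi^{k+1}$. Claim \ref{equi} also shows that the limit is continuous in $t>0$ and that the convergence is locally uniform. This proves the equivalence and (i).

The product $P^\la_tP^\la_s$ is an average of matrices $P^\la_u$ with $|u-t-s|\le\la(N_\la+2)$. Hence
\[
P_tP_s=P_{t+s}\qquad(s,t>0).
\]
The structure of such semigroups goes back to Doob \cite{Do}. We include the short argument. By continuity, the rows of $P_t$ are carried by $H$, like those of $\Pi$.

\begin{claim}\label{zero}
As $t\to0$, the restriction of $P_t$ to $H\times H$ converges rowwise to a stochastic matrix $P_0$ with $P_0^2=P_0$. Moreover, $\de_\om P_tP_0=\de_\om P_t$ for all $\om\in\Om$, and $\de_yP_0P_t=\de_yP_t$ for all $y\in H$.
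\end{claim}

\begin{proof}
For $y\in H$ we have, entrywise, $\Pi(y,y)\de_yP_t\le\de_y\Pi P_t\le\e^t\de_y\Pi$. So $(\de_yP_t)_{t\le1}$ is tight. Every sequence $t_n\to0$ therefore has a subsequence along which the restrictions converge rowwise to a stochastic matrix $E$. By continuity, $P_tE=P_t$ on all rows, and $EP_t=P_t$ on the rows in $H$. If $E'$ is any limit of this kind, letting $t\to0$ gives $E'E=EE'=E'$. Exchanging their roles gives $E=E'=E^2$.
\end{proof}

Each row of $P_0$ is an invariant probability of $P_0$. Since $\Pi P_0=\Pi$, each $y\in H$ is charged by one of these rows, so it is positive recurrent for $P_0$. Let $\R$ be the partition of $H$ into the recurrence classes of $P_0$, and let $M(R,\cdot)$ be the unique invariant probability on $R$. Then $P_0(y,\cdot)=M(R,\cdot)$ for $y\in R$. In other words, $P_0=JM$ on $H$, and $MJ=\Id$. Define
\[
\mu_t:=P_tJ,\qquad p_t:=MP_tJ .
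\]
These matrices are stochastic. Claim \ref{zero} gives $P_t=\mu_tM$, and $\mu_t(y,\cdot)=p_t(R,\cdot)$ for $y\in R$. Next, $\mu_{t+s}=P_tJMP_sJ=\mu_tp_s$, and multiplying on the left by $M$ gives $p_{t+s}=p_tp_s$. Finally, $p_t\to MJMJ=\Id$ as $t\to0$. This proves \eqref{form}.

Two states in the same class have the same row in every $P_t$, hence in $\Pi$. Conversely, suppose that two states of $H$ have the same row in $\Pi$. They then have the same row in every $\Pi^{k+1}$, hence in every $P_t$, hence in $P_0$. So they lie in the same class. For $y\in R$, the identity $\Pi=\Pi JM$ shows that the restriction of $\Pi(y,\cdot)$ to $R$ is a positive multiple of $M(R,\cdot)$. This proves (ii).

If $\R$ is finite, then $p_t=\e^{At}$ for a Markov generator $A$. Let $\mu(\om,\cdot)\in\Delta(\R)$ be a limit point of $\mu_t(\om,\cdot)$ as $t\to0$. The relation $\mu_{t+s}=\mu_tp_s$ gives $\mu_s=\mu\e^{As}$. Integrating against $\e^{-s}$, we find $M\Pi J=(\Id-A)^{-1}$ and $\Pi J=\mu(\Id-A)^{-1}$. This proves (iii).

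For the converse, let $(P_t)$ have the form \eqref{form}. Then $M\mu_s=p_s$, so $P_tP_s=P_{t+s}$. The rows of $P_t$ are norm continuous on $(0,\infty)$, because $\mu_{t+s}=\mu_tp_s$ and $(p_s)$ is standard. The family $Q_\la:=P_\la$ thus has position $P_t$. \qed

\subsection{Proof of Theorem \ref{rate}}
The proof follows the telescoping scheme of the Trotter--Kato theorem. That scheme usually smooths with a resolvent on both sides. Here Proposition \ref{per} replaces one of the two smoothings, which leads to the exponent $1/2$. Its optimality is shown in Example \ref{sharp}.

Write $\ep:=\ep_\la$, $m:=\lfloor t/\la\rfloor$ and $\Gamma:=(t+1/t)a^{-6}$. We may assume that $\ep\le a/16$ and $\ep+\kappa_a(\om)<1$, since otherwise the bound is trivial. For $y\in H_a$ we then have $\Pi_\la(y,y)\ge a/2$. Lemma \ref{short} gives $d_y\le4/a\le1/\la$ with $Q^{d_y}(y,y)\ge a/16$. So Proposition \ref{per} applies to $y$, with a constant of order $a^{-6}$.

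For $h\in(0,1]$, define
\[
V:=\int_0^\infty h^{-1}\e^{-s/h}P_s\,ds,\qquad B:=\frac{V-\Id}h .
\]
These matrices commute with every $P_s$. The matrix $V$ is stochastic, and both $\|B\|$ and $\|V-B\|$ are at most $2/h$. We have
\begin{equation}\label{res}
VP_s-V=\int_0^sBP_u\,du,\qquad V=\Pi(V-B).
\end{equation}
The first identity follows by differentiating $VP_s=h^{-1}\e^{s/h}\int_s^\infty\e^{-u/h}P_u\,du$. The second follows by integrating the first against $\e^{-s}$.

\begin{claim}\label{smooth}
For every state $\om'$, $\|\de_{\om'}P_t(V-\Id)\|\lesssim\Gamma\,(h+\kappa_a(\om'))$.
\end{claim}

\begin{proof}
Take a finite set $F\subset H_a$, containing $\om'$ if $\om'\in H_a$. Apply Lemma \ref{short} and Proposition \ref{any} along the family, with $a/2$ in place of $a$ and a window of type (W1). Pass to the limit, and then let $F$ increase to $H_a$. This gives $\|\de_{\om'}P_t(P_s-\Id)\|\lesssim\Gamma(s+\kappa_a(\om'))$ for all $s>0$. Integrate against $h^{-1}\e^{-s/h}$.
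\end{proof}

\begin{claim}\label{step}
For every $v\in\Delta(\Om)$,
\[
\lb\,vB=v(Q-\Id)V+z(v),\qquad\text{where }\|z(v)\|\le\frac{2\ep}h\big(\lb+\|v(Q-\Id)\|\big).
\]
\end{claim}

\begin{proof}
Let $L:=\lb\,\Id-(Q-\Id)$, so that $L\Pi_\la=\lb\,\Id$ by \eqref{basic}. By \eqref{res},
\[
\lb V-(Q-\Id)V=L\Pi(V-B)=\lb(V-B)+L(\Pi-\Pi_\la)(V-B).
\]
Take $z(v):=vL(\Pi-\Pi_\la)(V-B)$.
\end{proof}

\noindent\textbf{Step 1: the initial state is $y\in H_a$.}
Let $d:=d_y$, $v_k:=\de_yS_dQ^k$ and $D_k:=\|v_{k+1}-v_k\|$. By Proposition \ref{per},
\[
D_m\lesssim\la\Gamma,\qquad\sum_{k<m}(\la+D_k)\lesssim\Gamma .
\]
Put $U:=P_{\lb}$ and $\bar U:=\lb^{-1}\int_0^{\lb}P_s\,ds$. By \eqref{res} and Claim \ref{step},
\[
v_kVU-v_kV=\lb\,v_kB\bar U=(v_{k+1}-v_k)V\bar U+z(v_k)\bar U .
\]
Also $\|V(\Id-\bar U)\|\le2\lb/h$ by \eqref{res}, and $\lb\le2\la\le2\ep$. Therefore
\[
\|v_{k+1}V-v_kVU\|=\|(v_{k+1}-v_k)V(\Id-\bar U)-z(v_k)\bar U\|\lesssim(\la+D_k)\,\ep/h .
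\]
Since $U$ is a contraction, telescoping gives $\|v_mV-v_0VU^m\|\lesssim\Gamma\ep/h$. Now write
\begin{align*}
v_m-\de_yP_t={}&(v_mV-v_0VU^m)+v_m(\Id-V)+(v_0-\de_y)VU^m\\
&+\de_yV(U^m-P_t)+\de_yP_t(V-\Id).
\end{align*}
The first term has just been bounded. We bound the other four in order.
\begin{itemize}
\item By Claim \ref{step}, $\|v_m(\Id-V)\|=h\|v_mB\|\le hD_m/\lb+2\ep(1+D_m/\lb)\lesssim\Gamma(h+\ep)$.
\item Claim \ref{step} also gives $\|(Q-\Id)V\|\lesssim\ep/h$. Hence $\|(v_0-\de_y)V\|\lesssim d\ep/h\lesssim\Gamma\ep/h$.
\item By \eqref{res}, $\|V(U^m-P_t)\|\le2|m\lb-t|/h\le2\la(1+2t)/h\lesssim\Gamma\ep/h$.
\item By Claim \ref{smooth}, $\|\de_yP_t(V-\Id)\|\lesssim\Gamma h$.
\end{itemize}
The choice $h=\sqrt\ep$ yields $\|v_m-\de_yP_t\|\lesssim\Gamma\sqrt\ep$. By \eqref{shift},
\[
\|\de_yS_NQ^m-v_m\|\le2d/N+\|v_mS_N-v_m\|\le2d/N+ND_m .
\]
We conclude that
\begin{equation}\label{heavy}
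\|\de_yS_NQ^m-\de_yP_t\|\lesssim\Gamma\big(\sqrt\ep+\la N+1/N\big)\qquad(y\in H_a).
\end{equation}

\noindent\textbf{Step 2: the initial state is $\om\notin H_a$.}
Let $\gamma:=\ep+\kappa_a(\om)$. As $\gamma<1$, the set $H_a$ is nonempty. Let $\sigma$ be its hitting time, so that $\EE_\om\varphi(\sigma)\le\gamma$ by \eqref{hit}. Let $\nu$ be the law of $X_\sigma$, where $X_\infty$ stands for a fixed state of $H_a$. By convexity, \eqref{heavy} holds with $\nu$ in place of $\de_y$. It remains to compare the initial laws $\de_\om$ and $\nu$.

By \eqref{smp},
\[
\|(\de_\om-\nu)S_NQ^m\|\le2\PP_\om(\sigma>m')+\EE_\om\big[\|\de_{X_\sigma}S_NQ^{m-\sigma}(Q^\sigma-\Id)\|;\ \sigma\le m'\big].
\]
On $\{\sigma\le m'\}$ we have $\la\sigma\le(1+t)\varphi(\sigma)$. Proposition \ref{per} and \eqref{tail} show that the right-hand side is $\lesssim\Gamma(\gamma+1/N)$.

Next, stopping the chain at $\sigma$ gives $\|(\de_\om-\nu)\Pi_\la\|\le2\EE_\om\varphi(\sigma)\le2\gamma$. Thus $\|(\de_\om-\nu)\Pi\|\le4\gamma$, and $\|(\de_\om-\nu)V\|\le8\gamma/h$ by \eqref{res}. Claim \ref{smooth}, now with $h=\sqrt\gamma$, gives
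\[
\|(\de_\om-\nu)P_t\|\lesssim\gamma/h+\Gamma(h+\gamma)\lesssim\Gamma\sqrt\gamma .
\]
The triangle inequality completes the proof of the bound. \qed

\subsection{On Assumption A and the window}
Hypothesis \eqref{power} implies Assumption A. Indeed, for finite $\Om$, the forest formula \cite[Chapter 6, \S3]{FW} expresses $\Pi_\la(\om,\om')$ as a ratio of two polynomials with nonnegative coefficients. Their variables are $\la$ and the numbers $(1-\la)Q_\la(y,y')$, $y\ne y'$. Under \eqref{power}, each polynomial is either zero or equivalent to a multiple of a power of $\la$. The ratio is bounded, so it converges. Theorem \ref{main} with (W2) therefore contains \eqref{old}.

The window (W2) is the smallest constant that works for all families on $\Om$. For a deterministic cycle of length $d\le|\Om|$, the average over $N$ stages converges only if $d$ divides $N$. In \cite{JOB} the window is instead the product of the periods of the recurrence classes formed by the transitions of exponent less than $1$. That choice can be too small.

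\begin{example}
On $\{1,2,3\}$, let
\[
Q_\la=\begin{pmatrix}0&1-\la^{1/2}&\la^{1/2}\\1&0&0\\1-\la^{3/4}&0&\la^{3/4}\end{pmatrix}.
\]
All exponents are less than $1$ and the matrix is irreducible and aperiodic, so that rule gives $N=1$. Starting from $1$, the expected number of transitions $3\to3$ before stage $t/\la$ is $O(\la^{1/4})$. Without such a transition, the chain is at $1$ exactly at even stages. So $Q_\la^{\lfloor t/\la\rfloor}(1,1)$ has no limit.
\end{example}

The requirement that $\Pi$ be stochastic cannot be dropped, even if one asks only for entrywise convergence of $P^\la_t$.

\begin{example}
Let $\Om=\{*\}\cup\{0,1,\dots\}$. State $0$ is absorbing, and each $k\ge1$ moves to $k-1$. Let $\la=1/n$. For even $n$, state $*$ moves to $\lfloor n\ln2\rfloor$. For odd $n$, it moves to $0$ or to $n^2$ with equal probabilities. All entries of $\Pi_\la$ converge, and the limit of the row of $*$ is $\frac12\de_0$. For $t\ne\ln2$, however, $P^\la_t(*,0)$ tends to $\ind_{\{t>\ln2\}}$ along even $n$ and to $1/2$ along odd $n$.
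\end{example}

\subsection{Illustrations}
The first example shows why $\mu\e^{At}$ must be replaced by $\mu_t$: the limit process can start from infinity.

\begin{example}\label{entr}
Let $\Om=\{*\}\cup\{0,1,\dots\}$. State $k$ moves to $k-1$ with probability $\min(1,\la k^2)$ and otherwise stays put. State $*$ moves to $k_\la:=\lfloor\la^{-1/2}\rfloor$. For $j\le k\le k_\la$,
\[
\Pi_\la(k,\{0,\dots,j\})=\prod_{i=j+1}^k\frac{(1-\la)i^2}{1+(1-\la)i^2}.
\]
Hence $\Pi_\la(*,\{0,\dots,j\})\to\prod_{i>j}i^2/(1+i^2)$, and this product tends to $1$ as $j\to\infty$. So Assumption A holds, and $\R$ consists of the singletons $\{k\}$. If $P_t=\mu p_tM$ for some $\mu:\Om\to\Delta(\R)$, then $\Pi(*,0)$ would be an average of the numbers $\Pi(k,0)$. This is impossible, because $\Pi(k,0)>\Pi(*,0)$ for every $k$.
\end{example}

The second example proves the last assertion of Theorem \ref{rate}.

\begin{example}\label{sharp}
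Let $\Om=\{0,1,\dots\}$, and fix $\la$ and $h\in(0,1/16]$. Let $Q(0,1)=\la=1-Q(0,0)$, and $Q(k,k+1)=1$ for $k\ge1$. Put $G:=(Q-\Id)/\lb$ and $K_s:=(\Id-sG)^{-1}$. Then $K_s=\EE Q^\xi$, where $\xi$ is geometric on $\{0,1,\dots\}$ with mean $s/\lb$. In particular $K_1=\Pi_\la$. Consider the Yosida approximation
\[
P_t:=\exp\big(t(K_h-\Id)/h\big).
\]
Theorem \ref{rate} applies to the pair $(Q,P)$: take the family equal to $Q$ at the rate $\la$, and to $P_{\la'}$ at every other rate $\la'$. One computes
\[
\Pi=(\Id-GK_h)^{-1}=\frac{h\,\Id+K_{1+h}}{1+h},\qquad K_{1+h}-K_1=hK_{1+h}(K_1-\Id).
\]
Thus $\|\Pi-\Pi_\la\|\le4h$. Since $\Pi_\la(0,0)=1/(2-\la)$, we have $\Pi(0,0)\ge1/4$. Take $\om=0$, $a=1/4$, $t=1$ and $N=\lfloor\la^{-1/2}\rfloor$. Then $\kappa_a(0)=0$ and $\ep_\la\le4h+\la$, while $\la N+1/N\to0$ as $\la\to0$.

The measure $\de_0S_NQ^{\lfloor1/\la\rfloor}$ is carried by $\{k\mid\la k\le1+\sqrt\la\}$. On the other hand, $\de_0P_1$ is the law of $X_Z$. Here $Z$ is independent of the chain, and is the sum of a Poisson$(1/h)$ number of independent geometric variables of mean $h/\lb$. As $\la\to0$, $\la X_Z$ converges in law to $(Y-Y')^+$. The variable $Y$ is the sum of a Poisson$(1/h)$ number of independent exponential variables of mean $h$, and $Y'$ is an independent exponential variable of mean $1$. The lower limit of the error, as $\la\to0$, is therefore at least
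\[
\PP(Y-Y'>1)\ge\PP(Y>1+\sqrt h)\,\PP(Y'<\sqrt h).
\]
The variable $Y$ has mean $1$ and variance $2h$. By the central limit theorem, the right-hand side is at least $c\sqrt h$ for small $h$, with $c>0$. A bound with exponent $\alpha>1/2$ would make it $O(h^\alpha)$, a contradiction.
\end{example}

\end{document}
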